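# Which Neighborhoods Make Iterative Local Voting Consistent? A Polymatroid Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Iterative Local Voting, randomly sampled voters take turns moving a candidate solution within a shrinking neighborhood. Garg, Kamble, Goel, Marn and Munagala showed that $\mathcal L^\infty$ neighborhoods lead to the coordinate-wise median when utilities are decomposable. We determine which other neighborhoods guarantee a unique outcome. We consider the unit balls of all norms that are invariant under sign changes of the coordinates. We assume that the solution space is a box, that utilities are strongly concave with bounded curvature, and that ideal points have full support.

When voters move to their favorite point in the neighborhood, the algorithm has a unique almost sure limit for every decomposable population if and only if the neighborhood is a *polymatroid ball*. Every other neighborhood admits populations of quadratic voters with arbitrarily many limits, each reached with positive probability from every starting point. When voters move along their gradients, the same dichotomy holds with weighted $\mathcal L^1$ balls in place of polymatroid balls.

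We then add a convex cost for the budget deficit, a case for which convergence was open. With at least three items and favorite-point responses, $\mathcal L^\infty$ still guarantees a unique limit, and it is the only permutation-invariant norm, up to scale, that does. No neighborhood keeps this guarantee if voters may disagree, however slightly, about how items contribute to the deficit.

## 1 Introduction

The result of a vote should be determined by the electorate. A sequential procedure can fail this requirement, because its result may depend on the initial proposal or on who happens to be asked first. This paper asks which versions of one such procedure avoid these dependencies.

The procedure is Iterative Local Voting (ILV), introduced by Garg et al. [1]. Let $\mathcal X\subset\mathbb R^M$ be the solution space, let $f_v$ be the utility of voter $v$, and let $K$ be the unit ball of a norm $\|\cdot\|$.

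> **Algorithm (ILV).** Fix $x_0\in\mathcal X$ and $r_0>0$. For $t\ge1$, set $r_t=r_0/t$, sample a voter $v_t$, elicit a step $d_t\in K$, and set $x_t=[x_{t-1}+r_td_t]_{\mathcal X}$, where $[\cdot]_{\mathcal X}$ is Euclidean projection.

We use the two response models of [1].

- **Model A:** $d_t$ maximizes $f_{v_t}(x_{t-1}+r_td)$ over $d\in K$.
- **Model B:** $d_t=g/\|g\|$, where $g=\nabla f_{v_t}(x_{t-1})$. If $g=0$, then $d_t=0$.

The designer chooses $K$ without knowing the utilities. Most guarantees in [1] require voters to measure distance in a way that matches $K$. The exception is Proposition 2 there, which allows arbitrary sums of concave functions of single coordinates, provided that $K$ is the $\mathcal L^\infty$ ball. Its proof splits the process into one-dimensional processes.

That argument is unavailable once the coordinates interact, whether through the neighborhood or through the utilities. Both interactions arise in budgeting: a limit on total movement couples the items, and so does a nonlinear dislike of deficits. Garg et al. report inconsistent outcomes for $\mathcal L^1$ and $\mathcal L^2$ neighborhoods in their experiment, and they leave convergence with nonlinear deficit costs open [1, Section 4].

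### 1.1 Contributions

Our results concern sign-invariant norms and hold under conditions $\mathbf C_1$–$\mathbf C_3$ of Section 3.

- **A dichotomy for decomposable utilities.** Under Model A, a unique limit is guaranteed exactly for polymatroid balls. These include the $\mathcal L^1$ and $\mathcal L^\infty$ balls and no other $\mathcal L^q$ ball. For each remaining neighborhood, we construct populations with arbitrarily many possible limits. Under Model B, the same holds with weighted $\mathcal L^1$ balls in place of polymatroid balls.
- **Convex deficit costs.** Under Model A, boxes guarantee a unique limit even though the coordinates interact. We give counterexamples for every neighborhood that is not a product of intervals and two-dimensional $\mathcal L^1$ balls. Under Model B, we give counterexamples for every neighborhood.
- **The need for a common deficit.** If voters may weight the items in the deficit slightly differently, every neighborhood fails in both models.

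Section 2 discusses earlier work. Section 3 states the results and sketches the arguments, and Section 4 relates them to the experiment in [1]. Complete proofs are in the appendix.

## 2 Related Work

**Iterative local voting.** The closest result is Proposition 2 of [1]. With Euclidean neighborhoods, the procedure goes back to Hylland and Zeckhauser [2]; see also Benjamin et al. [3]. Its rest points are the directional equilibria of Chung and Duggan [4]. These works analyze particular neighborhoods. We know of no earlier characterization of the neighborhoods that guarantee a unique limit.

**Issue-by-issue voting.** Under Model A with a box, rest points correspond to the issue-by-issue majority equilibria of Kramer [5] and Shepsle [6]. Diba and Feldman [7] relate the stability of sequences of one-dimensional votes to separability. De Donder et al. [8] study existence and uniqueness in two dimensions.

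**Polymatroids.** We use the greedy theorem of Edmonds [9] and the link between convexity and submodularity due to Lovász [10]. Related structures delimit good behavior in other problems with separable costs, including sensitivity analysis [11] and uniqueness of equilibria in congestion games [12, 13]. There, the polymatroid constrains an agent's own allocation. Here it constrains a step applied to a shared solution, and we do not assume in advance that $K$ is a polytope. Reading comparative statics from edge directions is also the idea behind the demand types of Baldwin and Klemperer [14].

**Contraction and stochastic approximation.** The connection between order preservation and $\mathcal L^1$ contraction is classical [15]. The sign test in our budget examples resembles the concordance criterion for reaction networks [16]. Our two probabilistic lemmas adapt standard arguments of Benaïm [17] and of Benaïm, Hofbauer and Sorin [18]. We prove them in full because the responses are discontinuous and the iterates are projected.

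## 3 Convergence Analysis

Throughout, $M\ge2$, superscripts denote coordinates, and $S(x)=\sum_m x^m$. A *neighborhood* is the unit ball $K$ of an absolute norm, that is, a norm unchanged by flipping the sign of any coordinate. Thus raising an item and lowering it use the same allowance.

We consider utilities of the form
$$f_v(x)=\sum_{m=1}^M f_v^m(x^m)-c_v(S(x)), \tag{1}$$
where $f_v^m,c_v:\mathbb R\to\mathbb R$ are twice continuously differentiable and depend measurably on $v$. A *population* is a distribution over voters. We impose the following conditions.

- $\mathbf C_1$. The space $\mathcal X$ is a product of nondegenerate compact intervals.
- $\mathbf C_2$. There are constants $0<\lambda\le\Lambda$, depending on the population, such that $\lambda\le-(f_v^m)''\le\Lambda$ and $0\le c_v''\le\Lambda$. In particular, $f_v$ has a unique maximizer $x_v$ on $\mathbb R^M$.
- $\mathbf C_3$. Voters are sampled independently. The ideal point $x_v$ has a bounded density, and its distribution has support $\mathcal X$.

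Some condition like full support is needed for uniqueness, since otherwise even medians need not be unique. These conditions imply those of [1], so our counterexamples also apply in that setting.

**Definition 1.** Fix a class of utilities and a response model.

- $K$ is **consistent** if every population in the class satisfying $\mathbf C_1$–$\mathbf C_3$ has a point $x^*$ such that $x_t\to x^*$ with probability 1, for all $x_0$ and $r_0$.
- $K$ is **multistable** if, for every box $\mathcal X$ and every $L$, some population in the class satisfying $\mathbf C_1$–$\mathbf C_3$ has distinct points $p_1,\dots,p_L$ such that $\Pr(x_t\to p_l)>0$ for all $l$, $x_0$ and $r_0$.

All populations that we construct have quadratic utilities with finitely many Hessians. Table 1 collects the results.

| Utilities | Model A | Model B |
|---|---|---|
| Decomposable | Polymatroid balls (Thm 1) | Weighted $\mathcal L^1$ balls (Thm 2) |
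| Convex deficit cost | Boxes† (Thm 3) | None (Thm 3) |
| Voter-specific deficit | None (Prop 1) | None (Prop 1) |

*Table 1: Consistent neighborhoods. All others are multistable, except that in the cell marked † we do not decide products of intervals and at least one two-dimensional $\mathcal L^1$ ball.*

### 3.1 Decomposable Utilities

A utility is *decomposable* if $c_v=0$ in (1). This includes linear deficit costs, which can be absorbed into the functions $f_v^m$.

**Definition 2.** A **polymatroid ball** is a set
$$K=\Big\{d:\ \sum_{m\in A}w^m|d^m|\le\rho(A)\ \text{ for all }A\subseteq\{1,\dots,M\}\Big\},$$
where all $w^m>0$, and $\rho$ is nondecreasing and submodular with $\rho(\emptyset)=0$ and all $\rho(\{m\})>0$.

With unit weights, $\rho(A)=\min(|A|,k)$ allows a change of at most 1 in each item and at most $k$ in total. The cases $k=1$ and $k=M$ are the $\mathcal L^1$ and $\mathcal L^\infty$ balls.

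**Theorem 1.** *Suppose that $\mathbf C_1$–$\mathbf C_3$ hold, utilities are decomposable, and voters follow Model A. A neighborhood is consistent if it is a polymatroid ball, and multistable otherwise.*

In particular, every $\mathcal L^q$ ball with $1<q<\infty$ is multistable. Being a polytope is not enough either. The overlapping caps $|d^1|+|d^2|\le1$ and $|d^2|+|d^3|\le1$ give a multistable neighborhood in $\mathbb R^3$. It has an edge in direction $(1,-1,1)$, whereas edges of polymatroid balls involve at most two coordinates.

The proof compares two solutions, one larger than the other in every coordinate. A decomposable voter has lower marginal utilities at the larger solution, and her two gradients are otherwise unrestricted. Consider the cone generated by the differences between her two steps.

If this cone is the whole space, we can add voters to cancel the attraction between two distant copies of a population. Repeating this doubles the number of stable outcomes each time. If the cone lies in a half-space, some weighted sum of a voter's movements is monotone in her gradient. When $K$ is not a product, we show that this forces it to be a polymatroid ball. For such balls, the mean dynamics contracts a weighted $\mathcal L^1$ distance.

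**Theorem 2.** *Suppose that $\mathbf C_1$–$\mathbf C_3$ hold, utilities are decomposable, and voters follow Model B. A neighborhood is consistent if its norm is $\sum_m w^m|d^m|$ for some positive weights, and multistable otherwise.*

Weighted $\mathcal L^1$ balls are therefore the only neighborhoods consistent under both models.

Proposition 2 of [1] is stated for both models, but its proof uses a full step in each coordinate, which is the Model A response. Theorem 2 shows that the statement fails for Model B as defined, with step $g/\|g\|_\infty$. Our examples have unique medians and many limits.

### 3.2 Budget Utilities

Changing the sign of the income coordinates preserves our assumptions and makes $S(x)$ the deficit. We call (1), with general convex $c_v$, a *budget utility*. It includes the squared deficit cost raised in [1]. By moving a linear term into the functions $f_v^m$, one can make $c_v$ increasing on any bounded range.

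A *diamond* is a two-dimensional ball $\{|d^i|+|d^j|\le k\}$.

**Theorem 3.** *Suppose that $\mathbf C_1$–$\mathbf C_3$ hold and voters have budget utilities.*

1. *Under Model A, every box $\prod_m[-k^m,k^m]$ is consistent.*
2. *Under Model A, every neighborhood that is not a product of intervals and diamonds is multistable.*
3. *Under Model B, every neighborhood is multistable.*

For $M\ge3$, a permutation-invariant product of intervals and diamonds is a cube. So under Model A, the $\mathcal L^\infty$ ball is, up to scale, the only consistent permutation-invariant neighborhood.

For part 1, we treat the deficit as one more item and show that the mean dynamics contracts the norm $\|z\|_1+|S(z)|$. This argument needs all voters to use the same sum $S$, and the next result shows that the need is real.

**Proposition 1.** *Fix $0<\epsilon<1$. Replace $c_v(S(x))$ in (1) by $c_v(\langle\pi_v,x\rangle)$, where $\pi_v\in[1-\epsilon,1+\epsilon]^M$ may depend on the voter. Under $\mathbf C_1$–$\mathbf C_3$, every neighborhood is multistable in both models.*

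## 4 Implications for Budget Experiments

The four-item experiment in [1] found repeatable outcomes with $\mathcal L^\infty$ neighborhoods, but not with $\mathcal L^1$ or $\mathcal L^2$. Its authors took the first finding as evidence of decomposable utilities.

Our results suggest another explanation. Under Model A and our conditions, decomposability would make $\mathcal L^1$ consistent as well. With convex deficit costs, $\mathcal L^\infty$ is consistent while $\mathcal L^1$ and $\mathcal L^2$ are multistable, which matches the reported pattern. This is not a statistical test. Our theorems are asymptotic, and the indifference regions reported in [1] would violate $\mathbf C_2$.

## 5 Conclusion

For decomposable utilities, we have characterized the absolute norms that guarantee a unique outcome in each response model. Outside these classes, the number of possible outcomes is unbounded, even in a fixed dimension and with quadratic voters. Products involving diamonds remain open for budget utilities under Model A. We also leave open neighborhoods without sign symmetry and solution spaces other than boxes.

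## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinate-wise product, and $e_m$ for the unit vectors. The function $\operatorname{sign}$ acts coordinate-wise, with $\operatorname{sign}0=0$. Let $\kappa$ and $\bar\kappa$ be the Euclidean inradius and circumradius of $K$. Let $h(g)=\max_{d\in K}\langle g,d\rangle$ be its support function, which is again an absolute norm. The lemmas are proved in Section A.6.

### A.1 Known Results

We use Edmonds' greedy theorem [9]. Let $\rho$ be as in Definition 2, and let $t^{m_1}\ge\dots\ge t^{m_M}\ge0$. Put $A_k=\{m_1,\dots,m_k\}$. Then the maximum of $\langle t,u\rangle$ over $u\ge0$ with $\sum_{m\in A}u^m\le\rho(A)$ for all $A$ equals
$$\sum_k t^{m_k}\big(\rho(A_k)-\rho(A_{k-1})\big).$$

We also use standard facts about a finite convex function. It is differentiable almost everywhere, and its subdifferential has a closed graph. Its distributional Hessian is a positive semidefinite matrix of Radon measures [19, Chapter 6].

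For a vector $w$ with positive entries, let
$$U_w=\{\pm e_i\}\cup\{\pm e_i/w^i\pm e_j/w^j:\ i\ne j\}.$$
The *$w$-chambers* are the components of the complement of the hyperplanes $u^\perp$, $u\in U_w$. On a chamber, the numbers $|g^m|/w^m$ are positive and distinct. The next lemma restates results of [9, 10].

**Lemma 1.** *A neighborhood is a polymatroid ball with weights $w$ if and only if $h$ is linear on every $w$-chamber. In that case, every edge of $K$ is parallel to a vector in $U_w$.*

### A.2 Mapping ILV to Its Mean Dynamics

Define the *response map* $R$ as follows.

- In Model A, $R(g)=\partial h(g)=\arg\max_{d\in K}\langle g,d\rangle$.
- In Model B, $R(g)=\{g/\|g\|\}$ for $g\ne0$, and $R(0)=K$.

In both models, $R$ has a closed graph and nonempty compact convex values in $K$. For $\theta>0$ and $\sigma\in\{\pm1\}^M$,
$$R(\theta g)=R(g),\qquad R(\sigma\circ g)=\sigma\circ R(g),\qquad a^mg^m\ge0\ \text{ for all }a\in R(g). \tag{2}$$
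Call $g$ *regular* if $R(g)$ is a single point, which we also denote by $R(g)$. Almost every $g$ is regular, and $R$ is continuous at regular points.

Let $d_v(x,r)$ be the step of voter $v$ at solution $x$ and radius $r$. Then
$$d_v(x,r)\in R(\nabla f_v(y))\quad\text{for some }y\text{ with }|y-x|\le\bar\kappa r. \tag{3}$$
In Model B take $y=x$. In Model A, (3) is the first-order condition at $y=x+rd_v(x,r)$. Write $\bar d(x,r)=\mathbb E_v\,d_v(x,r)$, and define
$$\psi_v(x,s)=\max_{a\in R(\nabla f_v(x))}\langle s,a\rangle,\qquad \Psi(x,s)=\mathbb E_v\,\psi_v(x,s).$$

All our convergence results follow from one criterion.

**Lemma 2.** *Suppose that a norm $N$ and a map $s:\mathbb R^M\to\mathbb R^M$ satisfy the following.*

1. *For every Lipschitz curve $z$, $\frac{d}{d\tau}N(z)=\langle s(z),\dot z\rangle$ almost everywhere.*
2. *If $s^m(z)\ne0$, then $s^m(z)z^m>0$.*
3. *For distinct $x,y\in\mathcal X$, $\ \Psi(x,s(x-y))+\Psi(y,-s(x-y))<0$.*

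*Then there is an $x^*$ such that $x_t\to x^*$ with probability 1, for all $x_0$ and $r_0$.*

For the counterexamples, let $\mathcal Q$ be one of the following families of matrices, where $C$ is positive diagonal and $\gamma\ge0$:

- the matrices $C$, for decomposable utilities;
- the matrices $C+\gamma\mathbf 1\mathbf 1^T$, for budget utilities;
- the matrices $C+\gamma\pi\pi^T$ with $\pi\in[1-\epsilon,1+\epsilon]^M$, for Proposition 1.

A *quadratic population* is a finite mixture of components. Component $i$ has mass $\alpha_i>0$ and utilities $-\frac12(x-x_v)^TQ_i(x-x_v)$, where $Q_i\in\mathcal Q$ and $x_v$ has a smooth compactly supported density $\varphi_i$. Its *drift* is the smooth vector field
$$F(x)=\mathbb E_v\,R(\nabla f_v(x))=\sum_i\alpha_i\int R(Q_iu)\,\varphi_i(u+x)\,du. \tag{4}$$
An *attractor* is a zero $p$ of $F$ with $\langle DF(p)u,u\rangle<0$ for all $u\ne0$. By the implicit function theorem, attractors persist, with small displacement, under perturbations of $F$ that are locally small in $C^1$.

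**Lemma 3.** *If there are quadratic populations with arbitrarily many attractors, then $K$ is multistable for the corresponding class.*

Let $\mathcal D(z)$ be the set of finite nonnegative combinations of the vectors
$$R(g+Qz)-R(g-Qz),\qquad Q\in\mathcal Q,\quad g\pm Qz\text{ regular}.$$

**Lemma 4.** *In every dimension, including dimension one, there is a quadratic population with matrix $I$ that has an attractor. If $\mathcal D(z)=\mathbb R^M$ for all $z$ in a nonempty open set, then there are quadratic populations with arbitrarily many attractors.*

A convex cone other than $\mathbb R^M$ lies in a half-space, and $\mathcal Q$ is closed under positive scaling. So if $\mathcal D(z)\ne\mathbb R^M$, there is a $w\ne0$ such that
$$\langle w,R(g')\rangle\ge\langle w,R(g)\rangle\quad\text{whenever $g,g'$ are regular and }g'-g\in\mathcal Qz. \tag{5}$$

### A.3 Proof of Theorems 1 and 2

**Lemma 5.** *Let $K$ be a polymatroid ball with weights $w$ in Model A, or the ball of $\sum_m w^m|d^m|$ in Model B. If $a\in R(g)$ and $b\in R(g')$, then*
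$$\langle w\circ\operatorname{sign}(g'-g),\,b-a\rangle\ge0.$$

**Consistency in both theorems.** Apply Lemma 2 with $N(z)=\sum_m w^m|z^m|$ and $s(z)=w\circ\operatorname{sign}z$. Its first two conditions are immediate.

For the third, fix distinct $x,y\in\mathcal X$ and put $s=s(x-y)$, $g=\nabla f_v(x)$ and $g'=\nabla f_v(y)$. Decomposability and strict concavity give $\operatorname{sign}(g'-g)=\operatorname{sign}(x-y)$. By Lemma 5, every voter satisfies
$$\psi_v(x,s)+\psi_v(y,-s)\le0. \tag{6}$$
It remains to show that (6) is strict with positive probability.

Let $J=\{m:x^m\ne y^m\}$ and $\delta=\frac14\min_{m\in J}|x^m-y^m|$. Consider voters with $\|x_v-(x+y)/2\|_\infty<\eta$, where $0<\eta\le\delta$. They have positive probability by $\mathbf C_3$. For $m\in J$, they satisfy $s^mg^m<0<s^mg'^m$ and $|g^m|\ge\lambda\delta$. For $m\notin J$, they satisfy $|g^m|\le\Lambda\eta$. By (2), all $a\in R(g)$ and $b\in R(g')$ satisfy
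$$\langle s,b\rangle\ge0,\qquad \langle s,a\rangle=-\sum_{m\in J}w^m|a^m|.$$
In Model B the last sum is nonzero. In Model A, if it were zero, we would have
$$\kappa\lambda\delta\le h(g)=\langle g,a\rangle\le\bar\kappa\sqrt M\Lambda\eta,$$
which is false for small $\eta$. Thus (6) is strict for these voters.

**Multistability in Theorem 1.** Call $K$ *irreducible* if it is not a product over a nontrivial partition of the coordinates. We first prove the following claim.

*If $K$ is irreducible and $\mathcal D(z)\ne\mathbb R^M$ for some $z$ with positive entries, then $K$ is a polymatroid ball.*

Here $\mathcal Qz$ is the open positive orthant. So (5) implies that $\langle w,\nabla h\rangle$ has nonnegative distributional partial derivatives. If $H$ is the distributional Hessian of $h$, this says that $\sum_jH_{ij}w^j\ge0$ for every $i$. Since $h$ is invariant under sign changes, reflecting gives
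$$\sum_j\sigma^i\sigma^jH_{ij}w^j\ge0\qquad\text{for all }i\text{ and all }\sigma\in\{\pm1\}^M.$$
Write $H=A\nu$, where $\nu=\operatorname{tr}H$ and the density $A(g)$ is positive semidefinite. There are finitely many sign vectors, so we may choose the worst one at each point. For $\nu$-almost every $g$, this gives
$$A_{ii}w^i\ge\sum_{j\ne i}|A_{ij}|\,|w^j|\qquad\text{for all }i. \tag{7}$$

The measure $H_{ii}$ is nonzero, because $h$ is not affine along the $i$th axis. Hence (7) forces $w^i\ge0$. Let $J=\{j:w^j>0\}$, which is nonempty. By (7), $H_{ij}=0$ whenever $i\notin J$ and $j\in J$. If $J$ were a proper subset, $h$ would be the sum of its restrictions to the coordinates in $J$ and outside $J$. Then $K$ would be a product. So all $w^i$ are positive.

Differentiating Euler's identity $h=\sum_jg^j\partial_jh$ in the sense of distributions gives $\sum_jg^jH_{ij}=0$. Thus $A(g)g=0$ for $\nu$-almost every $g$. Put $t_i=|g^i|/w^i$. Using (7),
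$$
\begin{aligned}
0=g^TAg&\ge\sum_iA_{ii}(w^i)^2t_i^2-2\sum_{i<j}|A_{ij}|w^iw^jt_it_j\\
&\ge\sum_{i<j}|A_{ij}|w^iw^j(t_i-t_j)^2.
\end{aligned}
$$
Inside a $w$-chamber the $t_i$ are distinct, so the off-diagonal entries of $A$ vanish. All $g^i$ are nonzero there, so $Ag=0$ makes the diagonal entries vanish too. Hence $H=0$ on each chamber. So $h$ is affine there, and linear by homogeneity. Lemma 1 proves the claim.

Now let $K$ be any neighborhood that is not a polymatroid ball, and write it as a product of irreducible factors. By Lemma 1, products of polymatroid balls are polymatroid balls, so some factor $K_1$ is not one. The claim and Lemma 4 give quadratic populations for $K_1$ with arbitrarily many attractors.

On the remaining coordinates, if there are any, draw the utility independently from the first population of Lemma 4. In Model A, the response map of a product is the product of the response maps, so the drift splits in the same way. The combined populations therefore have arbitrarily many attractors, and Lemma 3 applies.

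**Multistability in Theorem 2.** We use the following observation about Model B.

*If $\mathcal Qz$ is an open cone not containing $0$, and $\mathcal D(z)\ne\mathbb R^M$, then the norm is linear on $\mathcal Qz$.* (8)

To see this, take $g,g'\in\mathcal Qz$. For large $\theta$ we have $\theta g'-g\in\mathcal Qz$. By (5),
$$\langle w,g'\rangle/\|g'\|\ge\langle w,g\rangle/\|g\|.$$
Exchanging $g$ and $g'$ shows that this ratio is constant on $\mathcal Qz$. The constant is nonzero because $w\ne0$, which proves (8).

For decomposable utilities and positive $z$, the cone $\mathcal Qz$ is the positive orthant. An absolute norm that is linear there is a weighted $\mathcal L^1$ norm. For every other norm, Lemmas 4 and 3 apply. ∎

### A.4 Proof of Theorem 3

**Part 1.** Take $N(z)=\|z\|_1+|S(z)|$ and
$$s^m(z)=\begin{cases}\operatorname{sign}z^m+\operatorname{sign}S(z),&z^m\ne0,\\0,&z^m=0.\end{cases}$$
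Condition 2 of Lemma 2 is clear. Condition 1 holds because a Lipschitz function has derivative zero almost everywhere on its zero set.

Fix distinct $x,y\in\mathcal X$ and put $z=x-y$, $s=s(z)$, $g=\nabla f_v(x)$ and $g'=\nabla f_v(y)$. Let $a\in R(g)$ and $b\in R(g')$. For a box, $a^m=k^m\operatorname{sign}g^m$ whenever $g^m\ne0$, and likewise for $b$.

If $s^m>0$, then $z^m>0$ and $S(z)\ge0$. Since
$$g^m=(f_v^m)'(x^m)-c_v'(S(x)),$$
we get $g^m<g'^m$, and therefore $a^m\le b^m$. The case $s^m<0$ is symmetric. Thus $s^m(a^m-b^m)\le0$ for every $m$, which proves (6).

Some $s^m$ is nonzero: choose $z^m$ with the sign of $S(z)$, or any nonzero $z^m$ if $S(z)=0$. By symmetry, assume $s^m>0$. Suppose $\|x_v-(x+y)/2\|_\infty<\eta<z^m/2$. Then $\nabla f_v(x_v)=0$ and $\mathbf C_2$ give
$$g^m\le-\lambda(z^m/2-\eta)+\Lambda M\eta,\qquad g'^m\ge\lambda(z^m/2-\eta)-\Lambda M\eta.$$
For small $\eta$, we have $g^m<0<g'^m$, so (6) is strict. These voters have positive probability, and Lemma 2 applies.

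**Part 2.** Decomposable utilities are budget utilities. By Theorem 1, we may therefore assume that $K$ is a polymatroid ball with weights $w$.

Call an edge direction $u$ of $K$ *mixed at $z$* if $\langle u,Qz\rangle$ takes both signs as $Q$ ranges over $\mathcal Q$. We claim:

*If the edge directions mixed at $z$ span $\mathbb R^M$, then $\mathcal D(z)=\mathbb R^M$.* (9)

Indeed, let $[a,b]$ be an edge and choose $g$ with $R(g)=[a,b]$. If $\langle b-a,Qz\rangle>0$, then $R(g+\theta Qz)=\{b\}$ and $R(g-\theta Qz)=\{a\}$ for small $\theta>0$. Hence $b-a\in\mathcal D(z)$. So $\mathcal D(z)$ contains both $u$ and $-u$ for every mixed $u$, which proves (9).

For $Q=C+\gamma\mathbf 1\mathbf 1^T$,
$$\langle u,Qz\rangle=\sum_mC_{mm}u^mz^m+\gamma S(u)S(z).$$
Thus $u$ is mixed if the numbers $u^1z^1,\dots,u^Mz^M,S(u)S(z)$ include a positive one and a negative one.

Form a graph on the coordinates. Put a loop at $i$ if $e_i$ is an edge direction. Link $i$ and $j$ if $e_i/w^i\pm e_j/w^j$ are edge directions; by sign symmetry, either both are or neither is. By Lemma 1, this accounts for all edge directions. They span $\mathbb R^M$, so every coordinate has a loop or a link.

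Suppose that some linked pair $k,j$ satisfies one of the following:

- (a) $j$ has a loop, or a link to a coordinate other than $k$;
- (b) $w^k>w^j$.

Consider the nonempty open set of $z$ with $S(z)>0$ and $z^m<0$ for all $m\ne k$. On this set $z^k>0$. The sign test shows that every edge direction with $u^k=0$ is mixed. So is every edge direction of the form $e_k/w^k+e_m/w^m$. In case (b), the direction $u=e_k/w^k-e_j/w^j$ is also mixed, because $u^kz^k>0>S(u)S(z)$.

In either case, the span of the mixed directions contains $e_j$ and $e_k$. Every other coordinate $m$ has a loop, a link avoiding $k$, or a link to $k$, and each of these puts $e_m$ in the span. By (9) and Lemmas 4 and 3, $K$ is multistable.

If no such pair exists, every component of the graph is either a single loop, or a single link with equal weights and no loops. Then $K$ has exactly $M$ edge directions: $e_m$ for each loop, and $e_i\pm e_j$ for each link. Use these directions as coordinate axes. Each vertex has exactly one edge along each axis, so it is a corner of the bounding box and its neighbors are the adjacent corners. Hence $K$ equals that bounding box. By sign symmetry in the original coordinates, $K$ is a product of intervals and diamonds.

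**Part 3.** Consider the open set of $z$ with $S(z)>0$, $z^1<0$, and all other entries positive. Let $O$ be the open orthant containing $z$. Then $\mathcal Qz=O+\mathbb R_{\ge0}\mathbf 1$. This is an open cone that omits $0$ and meets the positive orthant.

A linear function that equals the norm on $O$ has coefficient $-\|e_1\|<0$ on the first coordinate. But an absolute norm is nondecreasing in that coordinate on the positive orthant. So the norm is not linear on $\mathcal Qz$. By (8), $\mathcal D(z)=\mathbb R^M$, and Lemmas 4 and 3 apply. ∎

### A.5 Proof of Proposition 1

The class contains all budget utilities. By Theorem 3, only Model A with a product of intervals and diamonds remains. Its edge directions have the form $e_i$ or $e_i\pm e_j$.

Consider the nonempty open set $\{z:0<S(z)<\epsilon\|z\|_1\}$. Taking $\gamma$ large shows that $u$ is mixed whenever $\langle\pi,u\rangle\langle\pi,z\rangle$ takes both signs over the allowed $\pi$.

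- If $u=e_i$ or $u=e_i+e_j$, then $\langle\pi,u\rangle>0$ always. The choices $\pi=\mathbf 1$ and $\pi=\mathbf 1-\epsilon\operatorname{sign}z$ give opposite signs of $\langle\pi,z\rangle$.
- If $u=e_i-e_j$, take $\pi=\mathbf 1\pm\theta u$ with $\theta>0$ small. Then $\langle\pi,z\rangle>0$ and $\langle\pi,u\rangle=\pm2\theta$.

So every edge direction is mixed. The proof of (9) applies unchanged to this family $\mathcal Q$, and Lemmas 4 and 3 finish the argument. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** For a polymatroid ball, the greedy theorem with $t^m=|g^m|/w^m$ shows that $h$ is linear on each chamber.

Conversely, suppose that $h$ is linear on each chamber, and put $\rho(A)=h(w\circ\mathbf 1_A)$. This function is nondecreasing and positive on singletons, because $h$ is an absolute norm. The vectors $w\circ\mathbf 1_{A\cup B}$ and $w\circ\mathbf 1_{A\cap B}$ lie in a common closed chamber. Therefore
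$$\rho(A\cup B)+\rho(A\cap B)=h\big(w\circ(\mathbf 1_A+\mathbf 1_B)\big)\le\rho(A)+\rho(B).$$
The polymatroid ball defined by $(w,\rho)$ has a support function that is absolute, linear on chambers, and equal to $h$ at every $w\circ\mathbf 1_A$. These vectors generate the closed chambers in the nonnegative orthant, so the two support functions agree.

Finally, if $u$ is an edge direction, then $h$ is nondifferentiable on a relatively open subset of $u^\perp$. So $u^\perp$ is one of the hyperplanes defining the chambers. ∎

**Proof of Lemma 2.** Let $\Psi_\delta(x,s)=\mathbb E_v\sup_{|y-x|\le\delta}\psi_v(y,s)$. Each $\psi_v(\cdot,s)$ is upper semicontinuous and bounded by $\bar\kappa|s|$. Hence $\Psi_\delta\downarrow\Psi$ as $\delta\downarrow0$, and $\Psi(\cdot,s)$ is upper semicontinuous.

*A rest point.* Since $\Psi(x,\cdot)$ is sublinear and at most $h$, the set
$$\Gamma(x)=\{b:\langle s,b\rangle\le\Psi(x,s)\text{ for all }s\}$$
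is a nonempty compact convex subset of $K$. The map $\Gamma$ has a closed graph. Apply Kakutani's theorem to $(x,b)\mapsto\{[x+b]_{\mathcal X}\}\times\Gamma(x)$ on $\mathcal X\times K$. This gives $x^*$ and $b^*\in\Gamma(x^*)$ with $\langle b^*,x-x^*\rangle\le0$ for all $x\in\mathcal X$.

Take $x\in\mathcal X\setminus\{x^*\}$ and $s=s(x-x^*)$. By condition 2 and $\mathbf C_1$, $x^*+\theta s\in\mathcal X$ for small $\theta>0$. So $\Psi(x^*,-s)\ge\langle-s,b^*\rangle\ge0$. Condition 3 now gives
$$\Psi(x,s(x-x^*))<0\qquad\text{for all }x\in\mathcal X\setminus\{x^*\}. \tag{10}$$

*The iterates.* Write
$$x_t=x_{t-1}+r_t\bar d(x_{t-1},r_t)+r_t\xi_t-n_t,$$
where $\xi_t$ is a bounded martingale difference and $n_t$ is the amount removed by projection. Since $\sum r_t^2<\infty$, the series $\sum r_t\xi_t$ converges almost surely. Fix a sample path on which it converges, and suppose that $\ell=\limsup_tN(x_t-x^*)>0$.

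Place $x_t$ at time $\tau_t=\sum_{k=1}^tr_k$ and interpolate linearly to obtain a $\bar\kappa$-Lipschitz curve $\bar x$. By the Arzelà–Ascoli theorem, there are $t_k\to\infty$ such that $\bar x(\tau_{t_k}+\cdot)$ converges uniformly on $[-1,0]$ to a Lipschitz curve $y$ in $\mathcal X$ with
$$N(y(\tau)-x^*)\le\ell=N(y(0)-x^*). \tag{11}$$

Take $\tau\in(-1,0)$ at which $y$ is differentiable and $y(\tau)\ne x^*$. Put $s=s(y(\tau)-x^*)$. If $s^m>0$, then $y^m(\tau)$ is above the lower end of the $m$th interval of $\mathcal X$. If $s^m<0$, it is below the upper end. So for small $\delta$, we have $\langle s,n_t\rangle\ge0$ whenever $|x_t-y(\tau)|\le\delta$. Also, by (3),
$$\langle s,\bar d(x_{t-1},r_t)\rangle\le\Psi_\delta(y(\tau),s)\quad\text{whenever }|x_{t-1}-y(\tau)|+\bar\kappa r_t\le\delta.$$

For small $\theta>0$ and large $k$, both bounds apply throughout the time window $\tau_{t_k}+[\tau,\tau+\theta]$. Sum the recursion over this window and let $k\to\infty$. The noise and the partial steps at the ends vanish, leaving
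$$\langle s,y(\tau+\theta)-y(\tau)\rangle\le\theta\,\Psi_\delta(y(\tau),s).$$
Divide by $\theta$, let $\theta\downarrow0$, and then let $\delta\downarrow0$. By (10), $\langle s,\dot y(\tau)\rangle<0$.

Since $y\ne x^*$ near time $0$, condition 1 shows that $N(y-x^*)$ is strictly decreasing there. This contradicts (11), so $\ell=0$. ∎

**Proof of Lemma 3.** Take a quadratic population with $L$ attractors. By (2), translating and uniformly scaling its ideal points moves its attractors in the same way. So we may place all ideal points and these attractors in the interior of $\mathcal X$.

Add a component with matrix $I$ and a smooth density that is positive exactly on the interior of $\mathcal X$. If its mass is small, the $L$ attractors persist. The population now satisfies $\mathbf C_1$–$\mathbf C_3$.

Fix one of these attractors $p$, and fix $x_0$ and $r_0$. Choose $\mu,\delta>0$ such that $\langle F(x),x-p\rangle\le-\mu|x-p|^2$ whenever $|x-p|\le\delta$. Put $V_t=|x_t-p|^2$. Projection is nonexpansive, so
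$$V_t\le V_{t-1}+2r_t\langle d_t,x_{t-1}-p\rangle+\bar\kappa^2r_t^2. \tag{12}$$

*Step 1: the bias vanishes.* We claim that $\beta(r)=\sup_{x\in\mathcal X}|\bar d(x,r)-F(x)|$ tends to $0$ with $r$. Let $\omega(g,\theta)$ be the diameter of $\bigcup_{|g'-g|\le\theta}R(g')$. By (3), there is a constant $B$ such that
$$|\bar d(x,r)-F(x)|\le\mathbb E_v\,\omega(\nabla f_v(x),Br).$$
The density of $\nabla f_v(x)$ is bounded and has bounded support, uniformly in $x\in\mathcal X$. Moreover $\omega\le2\bar\kappa$, and $\omega(g,Br)\to0$ at every regular $g$. Dominated convergence proves the claim.

*Step 2: reaching $p$.* A voter with matrix $I$ satisfies
$$\langle d_v(x,r),x_v-x\rangle\ge\kappa|x_v-x|-\kappa^2r/2.$$
This is trivial if $x=x_v$. Otherwise, in Model A it follows by comparing her step with $\kappa(x_v-x)/|x_v-x|$. In Model B it follows from $\|u\|\le|u|/\kappa$.

Call such a voter *helpful* if $|x_v-p|\le\eta$. Helpful voters have positive probability. Take $\eta$ small and $t$ beyond a deterministic threshold. By (12), a helpful voter gives
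$$V_t\le V_{t-1}-r_t\kappa\delta/8\qquad\text{if }|x_{t-1}-p|\ge\delta/8.$$
If instead $|x_{t-1}-p|<\delta/8$, then $|x_t-p|\le\delta/4$.

Now $\mathcal X$ is bounded and $\sum r_t=\infty$. So for every sufficiently large deterministic $T$, we have $|x_T-p|\le\delta/4$ whenever the first $T$ voters are all helpful. This event has positive probability.

*Step 3: staying and converging.* The variables
$$\zeta_t=2r_t\langle d_t-\bar d(x_{t-1},r_t),x_{t-1}-p\rangle$$
are martingale differences bounded by a constant times $r_t$. Whenever $V_{t-1}\le\delta^2$, (12) gives
$$V_t\le V_{t-1}-r_t(2\mu V_{t-1}-\varepsilon_t)+\zeta_t,\qquad \varepsilon_t=2\delta\beta(r_t)+\bar\kappa^2r_t\to0. \tag{13}$$

Take $T$ so large that Step 2 applies, and that $\varepsilon_t\le\mu\delta^2/8$ and $\bar\kappa r_t\le\delta/4$ for all $t>T$. By Doob's inequality, we may also require the following. Given the history up to $T$, with probability at least $1/2$, every sum of consecutive $\zeta_t$ with $t>T$ has absolute value at most $\delta^2/4$. Work on the intersection of this event with $\{|x_T-p|\le\delta/4\}$, which has positive probability.

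Suppose that $t_2>T$ is the first time with $V_{t_2}>\delta^2$. Let $t_1\in[T,t_2)$ be the last time with $V_{t_1}\le\delta^2/16$. Then $V_{t_1+1}\le\delta^2/4$. For $t_1+1<t\le t_2$, (13) gives $V_t\le V_{t-1}+\zeta_t$. Hence $V_{t_2}\le\delta^2/2$, a contradiction.

So (13) holds for all $t>T$. The series $\sum\zeta_t$ converges almost surely, and $W_t=V_t+\sum_{k>t}\zeta_k$ satisfies
$$W_t\le(1-2\mu r_t)W_{t-1}+o(r_t).$$
Since $\sum r_t=\infty$, we get $\limsup W_t\le0$. Thus $x_t\to p$ with positive probability. ∎

**Proof of Lemma 4.** *One attractor.* Let $\varphi(u)=\prod_m\varphi_0(u^m)$, where $\varphi_0$ is a smooth even density supported on $[-1,1]$ with $\varphi_0'<0$ on $(0,1)$. Use matrix $I$ and density $\varphi$. By (2), $F(0)=0$, and by (4),
$$\partial_jF^i(0)=\int R^i(u)\,\partial_j\varphi(u)\,du.$$
For $j\ne i$, the integrand is odd in $u^j$, so the integral is zero. For $j=i$, the integrand is nonpositive by (2). It is negative near $e_i/2$, because every element of $R(e_i)$ has a positive $i$th coordinate and $R$ has a closed graph. So $0$ is an attractor.

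*Doubling.* Take a quadratic population with components $(\alpha_i,Q_i,\varphi_i)$, drift $F$, and $L$ attractors. Choose $z\ne0$ in the given open set such that every $Q_iz$ is regular. This excludes only a null set. Since $\mathcal D(z)=\mathbb R^M$, we can write
$$-\sum_i\alpha_iR(Q_iz)=\sum_k\alpha_k'\big(R(g_k+Q_k'z)-R(g_k-Q_k'z)\big), \tag{14}$$
where the sum is finite, $\alpha_k'>0$, $Q_k'\in\mathcal Q$, and all arguments of $R$ are regular.

For $\eta>0$, combine three groups of voters:

1. the original population, with each ideal point $y$ moved to $z+\eta y$;
2. for each $k$, a mass $\alpha_k'$ with matrix $Q_k'$ and ideal points $(Q_k')^{-1}g_k+\eta Y$, where $Y$ has density $\varphi$;
3. a copy of groups 1 and 2 with all ideal points negated.

Let $G_\eta$ be the resulting drift. It is odd. We ignore the normalization of total mass, which does not affect attractors.

Evaluate $G_\eta$ at $z+\eta\xi$. Group 1 contributes exactly $F(\xi)$. Every other component contributes its mass times an integral of the form
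$$\int R(g+\eta Qu)\,\tilde\varphi(u+\xi)\,du,$$
where $\tilde\varphi$ is a fixed smooth compactly supported density. Here $g$ is one of the regular vectors $-2Q_iz$, $\ g_k-Q_k'z$, or $-g_k-Q_k'z$.

The map $R$ is continuous at $g$, and $\xi$ appears only in $\tilde\varphi$. So as $\eta\to0$, this integral converges to the constant $R(g)$ in $C^1$ on compact sets of $\xi$. The constants, weighted by their masses, add up to
$$-\sum_i\alpha_iR(Q_iz)-\sum_k\alpha_k'\big(R(g_k+Q_k'z)-R(g_k-Q_k'z)\big),$$
which is zero by (14).

Therefore $G_\eta(z+\eta\,\cdot)\to F$ in $C^1$ on compact sets. For small $\eta$, $G_\eta$ has $L$ attractors near $z$. Being odd, it has $L$ more near $-z$. Induction completes the proof. ∎

**Proof of Lemma 5.** Put $\Delta=g'-g$ and $s=w\circ\operatorname{sign}\Delta$.

*Model A.* The sign function is odd and nondecreasing. Hence, for every $u\in U_w$,
$$\langle u,\Delta\rangle\ge0\quad\Longrightarrow\quad\langle u,s\rangle\ge0. \tag{15}$$
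The set $\partial h(g)$ is the convex hull of the gradients of $h$ on the chambers whose closures contain $g$. So we may assume that $a$ is such a gradient, and likewise for $b$ and $g'$.

Choose $\hat g$ and $\hat g'$ in these two chambers. Take them so close to $g$ and $g'$ that $\langle u,\Delta\rangle<0$ implies $\langle u,\hat g'-\hat g\rangle<0$ for all $u\in U_w$. Also take them generic, so that the segment between them crosses the hyperplanes one at a time.

At a crossing of $u^\perp$, orient $u\in U_w$ so that $\langle u,\hat g'-\hat g\rangle>0$. Then $\langle u,\Delta\rangle\ge0$. By continuity of $h$, its gradient jumps by a multiple of $u$, and by convexity the multiple is nonnegative. The jumps sum to $b-a$, so (15) gives $\langle s,b-a\rangle\ge0$.

*Model B.* We have $\langle s,\Delta\rangle=\|\Delta\|$, and $|\langle s,u\rangle|\le\|u\|$ for all $u$. If $g,g'\ne0$, then
$$\langle s,b-a\rangle=\frac{\|\Delta\|}{\|g'\|}+\langle s,g\rangle\Big(\frac1{\|g'\|}-\frac1{\|g\|}\Big)\ge\frac{\|\Delta\|-\big|\|g\|-\|g'\|\big|}{\|g'\|}\ge0.$$
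If $g=0\ne g'$, then $\langle s,b\rangle=1\ge\langle s,a\rangle$. The case $g'=0\ne g$ is symmetric. If both vanish, then $s=0$. ∎
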